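\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cG{\mathcal{G}}
\def\lbit{\lambda_{\mathrm{bit}}}
\def\lev{\lambda_{\mathrm{ev}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Square-Root Law for Decentralized Estimation with Active Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast $M$ agents can locate a point of the unit interval under a communication budget. In each round every agent asks one threshold query, answered through a binary symmetric channel with crossover probability $\epsilon$ and capacity $C$. The team makes on average $\rho$ broadcasts per round on a common medium. When speakers are selected from public information, we find the optimal exponential rate of localization up to universal constant factors for all $M$, $\epsilon$ and $\rho$, both for unlimited and for one-bit messages. For unlimited messages we also obtain sharp asymptotics. In particular, for fixed $\epsilon$, $M\to\infty$ and $1/\log M\ll\rho\ll\log M$, the optimal rate is $(1+o(1))\sqrt{\rho C\log M}$. If an agent may decline to speak at no cost, the optimal rate in this regime is given by the same formula with $C$ replaced by $\log\frac{1-\epsilon}{\epsilon}$. The upper bounds cover fully interactive protocols.
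\end{abstract}

\section{Introduction}
Suppose that a team of sensors must locate a target on a line, and that each sensor can repeatedly ask on which side of a chosen point the target lies. The answers are noisy. Sharing them helps the team to suppress the noise, and it also tells each sensor where to ask next. A sensor that falls behind the team asks questions whose answers are already known.

Tsiligkaridis, Sadler and Hero \cite{TSH15} proposed a decentralized algorithm for this problem, in which every agent queries the median of its belief and then averages beliefs with its neighbors. Their simulations indicate that a little information sharing can improve accuracy greatly, and they leave the rate of convergence open. This paper addresses the question behind that observation: what is the best rate of convergence that a given amount of sharing can buy?

We keep the simultaneous threshold queries of \cite{TSH15}, give all $M$ agents the same error probability $\epsilon$, and allow $\rho$ broadcasts per round on a common medium. Rate $r$ means error at most $e^{-rT}$ after $T$ rounds, with probability tending to one. A lone agent has optimal rate $C$, the capacity of its channel. We prove the following.
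\begin{itemize}
\item If speakers are selected from public information, the optimal rate is within universal constant factors of
\[
C+\min\Big\{\log(1+MC),\ \sqrt{\rho C\log\big(1+M\sqrt{C/\rho}\big)}\Big\}
\]
for all parameter values. Restricting each message to one bit only adds $\rho$ as a third term in the minimum (Thm.~\ref{thm:order}).
\item For unlimited messages in the same model, we find the sharp constant when the speedup over one agent diverges but remains negligible compared with $M$ (Thm.~\ref{thm:sharp}). For fixed $\epsilon$, $M\to\infty$ and $1/\log M\ll\rho\ll\log M$, the rate is asymptotic to $\sqrt{\rho C\log M}$.
\item In this last regime, if agents decide from their own data whether to speak and silence is free, the rate is asymptotic to $\sqrt{\rho\kappa\log M}$, where $\kappa=\log\frac{1-\epsilon}{\epsilon}$ (Thm.~\ref{thm:event}).
\end{itemize}
Thus, at a fixed noise level, one broadcast per round gives a speedup that grows without bound with the team. About $(\log M)/C$ broadcasts per round are asymptotically as good as sharing all $M$ answers (Cor.~\ref{cor:full}).

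The square root has a simple origin. In $g$ rounds one agent can learn $gC$ nats. If the agents work on different possible continuations of the search, they can cover about $\log M$ nats of its future. The team then follows the true continuation with $(\log M)/(gC)$ broadcasts. This gives rate $(\log M)/g$ at budget $(\log M)/(Cg^2)$. Most of our effort goes into showing that no protocol does better.

This work differs from the analyses in \cite{TSH15,T18,TT17,T26}, which fix a rule for pooling beliefs, because we optimize jointly over queries, speakers and messages. It also differs from estimation under communication constraints \cite{ZDJW,BGMNW}, where the samples are given in advance. Here the value of an answer depends on what had been communicated when the question was asked. To our knowledge, the optimal trade-off between rate and communication was not previously known for this problem, even in order of magnitude.

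Section~\ref{sec:notation} sets up the model and Section~\ref{sec:prior} reviews earlier work. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:rates} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Notation}\label{sec:notation}
Logarithms are natural and $h$ is the binary entropy function. For $\epsilon\in(0,1/2)$ put
\[
\delta=1-2\epsilon,\qquad C=\log 2-h(\epsilon),\qquad \kappa=\log\frac{1-\epsilon}{\epsilon}.
\]
The power series of $C$ in $\delta$ gives $\delta^2/2\le C\le\delta^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $a\sim b$ means $a/b\to1$.

The target $X^*$ is uniform on $(0,1]$, and all intervals are open on the left and closed on the right. Let $\sigma(q,x)=1$ if $x\le q$ and $\sigma(q,x)=-1$ otherwise. The agents share a public \emph{record}, which initially contains a random seed independent of the target and the noise. Each round $t=1,\dots,T$ has two stages.

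In the query stage, agent $i$ chooses a threshold $q_{i,t}\in(0,1]$ as a function of the record and its own earlier answers. It privately receives
\[
Y_{i,t}=\xi_{i,t}\,\sigma(q_{i,t},X^*).
\]
The signs $\xi_{i,t}$ are independent of each other and of $X^*$, with $\PP(\xi_{i,t}=-1)=\epsilon$.

The communication stage is a finite, possibly empty, sequence of \emph{calls}. The record determines whether there is another call and which agent is called. We consider three classes of protocols.
\begin{itemize}
\item In a \emph{polled} protocol the called agent must broadcast. It appends to the record an arbitrary function of its answers and the record.
\item A \emph{one-bit} protocol is a polled protocol in which each broadcast is a single bit. An agent may be called repeatedly.
\item In an \emph{event-triggered} protocol the called agent decides, from its answers and the record, whether to broadcast or to pass. Passes are recorded but cost nothing.
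\end{itemize}
Let $K$ be the total number of broadcasts. A protocol has \emph{budget} $\rho>0$ if $\EE K\le\rho T$. After round $T$, agent $i$ computes an estimate $\hat X_i$ from its answers and the record. A rate $r$ is achievable if there are protocols with budget $\rho$ for which
\[
\PP\Big(\max_i|\hat X_i-X^*|\le e^{-rT}\Big)\to1\qquad(T\to\infty).
\]
The suprema of the achievable rates in the three classes are denoted by $\lambda$, $\lbit$ and $\lev$. They are functions of $(M,\epsilon,\rho)$, and $\lbit\le\lambda\le\lev$. Limits in these parameters are always taken after $T\to\infty$.

A message to a set of neighbors can be replaced by a broadcast, so our upper bounds also hold on every communication graph. For example, the algorithm of \cite{TSH15} is a polled protocol with $\rho=M$, and randomized gossip is a polled protocol whose speakers are read from the seed. Our constructions do use the common medium.

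\section{Prior Work}\label{sec:prior}
\subsection{Noisy Search with One or Several Players}
Probabilistic bisection is due to Horstein \cite{Horstein}. It attains capacity \cite{SF}, is optimal under entropy loss \cite{JFS}, and has exponentially decreasing expected error \cite{WFH}. Sharp query bounds for discrete noisy search appear in \cite{GP}. We use Horstein's update as a subroutine and, as in \cite{GP}, follow it with a short search among the points already queried.

With several players, a central controller can reduce entropy at the sum of their capacities \cite{TSH14}. That result allows general query sets, or queries posed one after another within a round. With general sets a communication budget is no obstacle, since each agent can learn its own block of digits and report once. Simultaneous thresholds are more restrictive: even without noise, $M$ comparisons per round give only a logarithmic speedup \cite{Snir}.

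The decentralized problem was introduced in \cite{TSH15}; see also the correction \cite{CTH}. Later work treats time-varying networks \cite{T18}, bounds the growth of the belief at the target under geometric averaging \cite{TT17}, and certifies the error of general query policies on finite hypothesis sets \cite{T26}.

\subsection{Inference with Limited Communication}
Our one-bit protocols are the blackboard protocols used in distributed estimation from passive samples \cite{ZDJW,BGMNW}. Speedup under a limited number of communication rounds has been studied for bandit problems \cite{TZZ}. The use of silence to save transmissions goes back at least to censoring sensors \cite{RWB}. We borrow from speculative parallel computation the idea of evaluating future branches of a sequential algorithm in advance; see, e.g., \cite{WCF}.

\section{Speculative 20 Questions for Target Localization}\label{sec:alg}
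We begin with a sequential search. A \emph{$B$-test} takes points $0=a_0<a_1<\dots<a_B=1$, asks threshold queries, and returns one of the intervals $(a_{j-1},a_j]$. It has error $\theta$ if, for all such points and every value of the target, it returns the correct interval with probability at least $1-\theta$.

The search maintains a density $p$. It splits $(0,1]$ into $B$ intervals of equal $p$-mass, applies the test to obtain an interval $J$, and updates
\begin{equation}\label{eq:update}
p(x)\leftarrow p(x)\big(\theta+(1-\theta)B\,\mathbf 1_J(x)\big).
\end{equation}

Algorithm~\ref{alg} performs $m$ consecutive tests in a \emph{phase} of $g$ rounds. The sequence of queries in these tests is cut into segments of at most $g$ queries. A \emph{task} consists of the position of a segment together with instructions for choosing its queries. The correct instructions depend on earlier segments, so the team carries out every task that might be needed.

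\begin{algorithm}
\caption{Speculative Decentralized Search}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a $B$-test with error $\theta$; integers $m$ and $g$.
\STATE Initialize $p\equiv1$.
\REPEAT
\STATE Give each task that the next $m$ tests might require to a different agent.
\STATE For $g$ rounds, the agents carry out their tasks without communicating.
\STATE Call the holder of the first task, then the holder of the task selected by the replies so far, and so on until $m$ tests are complete.
\STATE Apply the $m$ updates (\ref{eq:update}).
\UNTIL{only order $\log^2T$ rounds remain}
\STATE Each agent finds the target's interval among those on which $p$ is constant, by binary search with repeated queries, and outputs a point of it.
\end{algorithmic}
\end{algorithm}

No task is used twice, and the choice of the next task depends only on the answers in earlier ones. Hence the answers that are used have exactly the same law as in the sequential search. The number of possible tasks determines the size of the team, while only the tasks used incur communication.

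\section{Optimal Rates of Convergence}\label{sec:rates}
The first two lemmas describe what Algorithm~\ref{alg} achieves.

\begin{lemma}\label{lem:chain}
Let $B\ge2$ and $0<\theta\le1/2$. Given enough agents for its tasks, Algorithm~\ref{alg} achieves every rate below
\[
\frac mg\big((1-\theta)\log B-h(\theta)\big).
\]
Its failure probability tends to zero uniformly in the value of the target.
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

For a sharp constant, the tests must use the channel at capacity while creating only about $e^L$ branches for every $L$ nats learned. Branching on all answer sequences would create far too many.

\begin{lemma}\label{lem:spec}
Consider sequences of parameters $(M,\epsilon)$, numbers $L\to\infty$ and integers $g\ge1$ such that $k=L/(gC)\to\infty$ and $ke^L=O(LM)$. Then a polled version of Algorithm~\ref{alg} achieves rate $(1-o(1))L/g$ with budget $L/(Cg^2)$. If $g=1$, its messages are single bits.
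\end{lemma}
\begin{proof}See Appendix~\ref{app:spec}.\end{proof}

We turn to upper bounds. Let $I_T$ be the mutual information between $X^*$ and all $MT$ answers, given the seed. Fano's inequality, applied to a grid of mesh about $e^{-rT}$, shows that protocols achieving rate $r$ satisfy $\liminf I_T/T\ge r$. We bound $I_T$, so our upper bounds on $\lambda$ and $\lev$ also apply to the entropy criterion of \cite{JFS,TSH14,TSH15}. The bounds used are increasing and concave in $\EE K$. We may therefore fix the seed and treat the protocol as deterministic.

For a polled protocol, divide time into blocks of $\tau$ rounds and introduce an \emph{observer}. At each broadcast the observer is shown all of the speaker's unseen answers, in chronological order. At the end of each block it is shown all remaining answers, agent by agent and again chronologically. We call this a \emph{flush}. The observer can always reconstruct the record.

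Let $Y_1,\dots,Y_{MT}$ be the answers in the order shown, and let $\cG_n$ be generated by the first $n$. The agent, the round and the threshold $q_n$ of $Y_n$ are $\cG_{n-1}$-measurable. For a fixed target, the observer thus inspects independent noise variables in a predictable order. Consequently the unseen noise variables keep their original law given $X^*$ and $\cG_n$. With $u_n=\PP(X^*\le q_n\mid\cG_{n-1})$, the chain rule gives
\begin{equation}\label{eq:info}
I_T=\EE\sum_n\varphi(u_n),\qquad \varphi(u)=h(\epsilon+\delta u)-h(\epsilon)\le C.
\end{equation}

\begin{lemma}\label{lem:cells}
At a stopping time $\nu$, cut $(0,1]$ into $N$ intervals, called cells, of equal posterior mass given $\cG_\nu$. For $n>\nu$, let $\pi_n$ be the posterior mass, given $\cG_{n-1}$, of the cell containing $q_n$.

(a) There are $\iota_n\ge0$ such that $\varphi(u_n)\le\iota_n+C\pi_n$ and $\EE\sum_{n>\nu}\iota_n\le\log N$.

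(b) Suppose that at time $\nu$ the observer knows the record preceding round $t$, and that at most $\tau$ answers of agent $i$ from before round $t$ are unseen. Then, for every $\alpha>1$,
\[
\PP(q_{i,t}\text{ and }X^*\text{ share a cell}\mid\cG_\nu)\le e^{\alpha C\tau}N^{-1+1/\alpha}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:cells}.\end{proof}

These tools determine the order of the optimal rate in every regime.

\begin{theorem}\label{thm:order}
For all $M\ge1$, $\epsilon\in(0,1/2)$ and $\rho>0$,
\[
\lambda\asymp C+\Phi,\qquad \lbit\asymp C+\min\{\rho,\Phi\},
\]
where
\[
\Phi=\min\Big\{\log(1+MC),\ \sqrt{\rho C\log\big(1+M\sqrt{C/\rho}\big)}\Big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:order}.\end{proof}

The sharp constant depends on the order structure of thresholds. The next lemma says that reasonably balanced queries cannot gather much more than $\log N$ nats while the target's cell remains in doubt. Its error term is independent of the noise level.

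\begin{lemma}\label{lem:life}
In the setting of Lemma~\ref{lem:cells}, let $0<\eta<1/2$. Call $n>\nu$ \emph{active} if $\eta\le u_n\le1-\eta$ and every cell has posterior mass at most $1-\eta/2$ given $\cG_{n-1}$. Then
\[
\EE\sum_{n\text{ active}}\varphi(u_n)\le\frac{\log N}{1-\eta}+\frac2{\eta^6}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:life}.\end{proof}

\begin{theorem}\label{thm:sharp}
Put $L=\log\big(M\max\{C,\sqrt{C/\rho}\}\big)$. Along any sequence of parameters $(M,\epsilon,\rho)$ with $L\to\infty$ and $\rho L/C\to\infty$,
\begin{equation}\label{eq:sharp}
\lambda\sim\min_{g\in\{0,1,2,\dots\}}\frac{L+g(g+1)\rho C}{2g+1}.
\end{equation}
If also $\rho C/L\to0$, then $\lambda\sim\sqrt{\rho CL}$. If in addition $\rho/(CL)\to\infty$, then
\[
\big(\sqrt{2/\pi}-o(1)\big)\lambda\le\lbit\le\lambda.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

In the last regime, which requires weak signals, replacing entire beliefs by single bits asymptotically loses less than $21\%$ of the rate.

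\begin{corollary}\label{cor:full}
Fix $\epsilon$ and let $M\to\infty$. If all answers are shared after every round, the optimal rate is asymptotic to $\log M$. For polled protocols with budget $\rho=\rho(M)$, we have $\lambda\sim\log M$ if and only if $\liminf\rho C/\log M\ge1$.
\end{corollary}
\begin{proof}
Apply (\ref{eq:sharp}) with $\rho=M$, and then with $\rho=x(\log M)/C$ for fixed $x>0$. In the second case $\lambda/\log M$ tends to $\min_g(1+g(g+1)x)/(2g+1)$. This is continuous in $x$ and equals one exactly when $x\ge1$. Monotonicity in $\rho$ completes the proof.
\end{proof}

Finally, we determine the value of silence. In a large team one can wait for a speaker whose answers all point the same way. Each of its answers then counts for the log-likelihood ratio $\kappa$ in place of the average information $C$, and no protocol can extract more.

\begin{theorem}\label{thm:event}
Fix $\epsilon$, and let $M\to\infty$ with $\rho\log M\to\infty$ and $\rho/\log M\to0$. Then
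\[
\lambda\sim\sqrt{\rho C\log M},\qquad \lev\sim\sqrt{\rho\kappa\log M}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:event}.\end{proof}

At $\epsilon=0.45$, the error probability of the unreliable agents in \cite{TSH15}, the limiting ratio $\sqrt{\kappa/C}$ is about $6.3$.

\section{Conclusion}\label{sec:conc}
For identical agents asking threshold queries on a common medium, we found the order of the optimal polled rate at every communication budget. We also found sharp constants for polled and event-triggered protocols in the regimes of Theorems~\ref{thm:sharp} and \ref{thm:event}. The protocols that attain them send the agents to different possible futures of the search and collect only the work that proves relevant.

Three questions are not settled here: the sharp constant at bounded speedup, the sharp constant for one-bit messages, and the event-triggered rate when $\epsilon$ varies with $M$.

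\appendices

\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
Fix $X^*=x$. Given the past, an update adds at least $\log((1-\theta)B)$ to $\log p(x)$ with probability at least $1-\theta$, and otherwise adds $\log\theta$. The increments are bounded, and their conditional means are at least $R=(1-\theta)\log B-h(\theta)$. By Azuma's inequality, for every $R'<R$ we have $p(x)\ge e^{R'n}$ after $n$ updates, with probability tending to one uniformly in $x$.

The function $p$ is a probability density that is constant on each of at most $2n+1$ intervals. The one containing $x$ has length at most $1/p(x)$. Binary search finds it with $O(\log n)$ comparisons. Deciding each comparison by a majority of $O(\delta^{-2}\log n)$ answers makes the failure probability tend to zero for all $M$ agents. Since $n\sim mT/g$, the lemma follows.\hfill$\square$

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}
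Fix a small $\eta>0$. It suffices to show that every subsequence has a further subsequence along which rate $(1-O(\eta))L/g$ is achieved. In particular we may assume that $\delta$ converges.

\emph{Grouping answers.} A \emph{step} consists of asking one query $q$ a total of $b$ times and computing $V=f(\delta S)$, where $S$ is the sum of the answers. The function $f$ is odd and has a finite range $\mathcal V\subset(-1,1)$. If the target is $x$, then $V=\sigma(q,x)W$, where the law of $W$ does not depend on $q$ or $x$. We choose a fixed $f$, and integers $b$, with two properties:
\begin{enumerate}
\item $c=\EE\log(1+W)$ has a limit $c_\infty>0$, and eventually $c\ge(1-\eta)bC$;
\item either $g$ divides $b$, or some multiple of $b$ lies in $[(1-o(1))g,g]$.
\end{enumerate}
If $\lim\delta>0$, take $b=1$ and $f(y)=\delta'\operatorname{sgn}y$, with a constant $\delta'<1$ close enough to $\lim\delta$.

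Suppose that $\delta\to0$. Let $G_s$ be Gaussian with mean and variance $s$, and let $f_0$ clip its argument to $[-1/2,1/2]$. Taylor expansion gives $\EE\log(1+f_0(G_s))=s/2+o(s)$ as $s\to0$. Hence there are $a>0$ and an odd step function $f$, uniformly close to $f_0$, with
\[
\EE\log(1+f(G_s))>(1-\eta)s/2\qquad(a/2\le s\le a).
\]
Put $b_0=a/\delta^2$. Take $b=g\lfloor b_0/g\rfloor$ if $g\le b_0$, and $b=\lfloor g/\lceil g/b_0\rceil\rfloor$ otherwise. Property 2 holds because $b_0\to\infty$. Along a subsequence, $b\delta^2\to s\in[a/2,a]$, so that $bC\to s/2$. By the central limit theorem, $\delta$ times a sum of $b$ noise signs converges in law to $G_s$. This gives property 1.

\emph{The test.} Let $B$ be a large constant and put $v_0=\lceil\log B/((1-\eta)c_\infty)\rceil$. Start from a positive density that gives mass $1/B$ to each interval $(a_{j-1},a_j]$. Perform $v_0$ steps, each at the median $q$ of the current density, and after each one multiply the density by $1+V\sigma(q,\cdot)$. This preserves total mass.

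The density at $x$ is multiplied by a product of $v_0$ independent copies of $1+W$. By Chebyshev's inequality, this product is at least $B$ with probability at least $1-\eta/2$ when $B$ is large. The total multiplier is constant on each of the at most $v_0+1$ pieces cut out by the queries. On this event the piece containing $x$ therefore had initial mass at most $1/B$, so at most one $a_j$ lies in its interior.

Find this piece by binary search, and then compare the target with that $a_j$ if there is one. Jensen's inequality gives $\EE W\ge c$. By Hoeffding's inequality, the sign of a sum of $O(\log v_0)$ values of $V$ decides each comparison well enough for a total error of $\eta/2$. We obtain a $B$-test with error $\eta$ and a fixed number $v=v_0+O(\log^2v_0)$ of steps. Choose $B$ so large that
\[
\log B\ge1/\eta,\qquad vbC\le(1+O(\eta))\log B.
\]
The quantities $B$, $v$ and $\mathcal V$ stay fixed along the subsequence.

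\emph{The phase.} Take $m=\lfloor(1-\eta)L/\log B\rfloor$. By property 2, we can let a segment be either $g$ of the repetitions in one step, or a run of whole steps. Since $k\to\infty$, the number of segments is at most
\[
(1+o(1))mvb/g+1\le(1+O(\eta))k.
\]
The instructions for a segment depend only on the outcomes of the earlier tests in the phase and on the earlier values of $V$ in the current test. There are at most $B^m|\mathcal V|^v$ possibilities. The number of tasks is therefore $O(ke^{(1-\eta)L})$, which is eventually below $M$.

Each called agent reports the answers in its task, a single bit if $g=1$. The budget is $(1+O(\eta))k/g$, and Lemma~\ref{lem:chain} gives rate $(1-O(\eta))L/g$. Idling for a fraction $O(\eta)$ of the rounds reduces the budget to $k/g=L/(Cg^2)$.\hfill$\square$

\section{Proof of Lemma \ref{lem:cells}}\label{app:cells}
(a) Let $Z$ be the cell of $X^*$. Under the conditional law given $\cG_{n-1}$,
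\[
\varphi(u_n)=I(Z;Y_n)+I(X^*;Y_n\mid Z).
\]
Call the first term $\iota_n$. By the chain rule, the expected sum of these terms is at most the entropy of $Z$ given $\cG_\nu$, which is $\log N$. The function $\sigma(q_n,\cdot)$ is constant on each cell that does not contain $q_n$, so the second term is at most $C\pi_n$.

(b) Condition on $\cG_\nu$. The threshold $q_{i,t}$ is a function of the vector $y$ of unseen earlier answers of agent $i$. Let $\mathbb Q$ be the law under which $X^*$ keeps its posterior distribution and $y$ consists of fair signs independent of $X^*$. The event in question has $\mathbb Q$-probability $1/N$. The density of the true law with respect to $\mathbb Q$ is $\prod_j(1+\delta y_j\sigma_j)$, where the sign $\sigma_j$ depends only on $X^*$ and $y_1,\dots,y_{j-1}$. Its $\alpha$th moment under $\mathbb Q$ is at most
\[
\Big(\frac{(1+\delta)^\alpha+(1-\delta)^\alpha}2\Big)^{\tau}\le\cosh(\alpha\delta)^\tau\le e^{\alpha^2\delta^2\tau/2}\le e^{\alpha^2C\tau}.
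\]
H\"older's inequality gives the claim.\hfill$\square$

\section{Proof of Theorem \ref{thm:order}}\label{app:order}
\emph{Upper bounds.} By (\ref{eq:info}), $\lambda\le MC$. Next take $\tau=1$ and apply Lemma~\ref{lem:cells}(a) at the start of each round, with $N=\lceil MC\rceil$. The thresholds of that round are already known to the observer, so $\EE\pi_n=1/N$ for each of its answers. Hence
\begin{equation}\label{eq:cap}
\lambda\le\min\{MC,\ \log(1+MC)+1\}\lesssim\log(1+MC).
\end{equation}

For general $\tau$, apply Lemma~\ref{lem:cells} with $\alpha=2$ just before a flush. The expected sum of the $\pi_n$ over the flush is the expected number of its thresholds that share a cell with $X^*$. So the flush contributes at most $\log N+MC\tau e^{2C\tau}N^{-1/2}$ to (\ref{eq:info}). With $N=\lceil(1+MC\tau)^2e^{4C\tau}\rceil$, this is at most
\begin{equation}\label{eq:flush}
2\log(1+MC\tau)+4C\tau+2.
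\end{equation}
A broadcast shows at most $\tau$ answers. Therefore
\begin{equation}\label{eq:block}
\lambda\le\rho C\tau+4C+\frac{2\log(1+MC\tau)+2}{\tau}.
\end{equation}

Put $z=M\sqrt{C/\rho}$ and $L_0=\log(1+z)$, so that $MC=z\sqrt{\rho C}$. We show that $\lambda\lesssim C+\sqrt{\rho CL_0}$. If $z\le1$, this follows from $\lambda\le MC$. If $z>1$ and $\rho C\ge L_0$, then (\ref{eq:cap}) gives $\lambda\lesssim L_0+\sqrt{\rho C}\lesssim\sqrt{\rho CL_0}$. Otherwise use (\ref{eq:block}) with $\tau=\lceil\sqrt{L_0/(\rho C)}\rceil$, for which $MC\tau\le2z\sqrt{L_0}$. Together with (\ref{eq:cap}), this proves $\lambda\lesssim C+\Phi$.

In a one-bit protocol, each of an agent's own answers gives it at most $C$ nats about $X^*$, and each broadcast gives at most $\log2$. The chain rule and Fano's inequality yield the additional bound $\lbit\le C+\rho\log2$.

\emph{Lower bounds.} For odd $g$, differentiating the binomial tail shows that the majority of $g$ noise signs has mean
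\begin{equation}\label{eq:maj}
\delta_g=g\,2^{1-g}\binom{g-1}{(g-1)/2}\int_0^\delta(1-s^2)^{(g-1)/2}\,ds.
\end{equation}
Thus $\delta_g\gtrsim\min\{1,\delta\sqrt g\}$, and $\delta_g\sim\delta\sqrt{2g/\pi}$ if $g\to\infty$ and $g\delta^2\to0$.

We use $B=2$ and $\theta=1/10$, for which $(1-\theta)\log B-h(\theta)>1/4$. A majority of $g_0\asymp1/C$ answers is such a test. Each agent alone therefore achieves a rate of order $C$, and we may assume $\Phi\ge C$. For an integer $c$, slowing a protocol by a factor $c$ divides its budget by $c$ and lets each agent simulate $c$ agents. So we may exceed both $M$ and $\rho$ by universal factors.

Put $k=\Phi/C\in[1,M]$ and $\ell=1+\log(M/k)$. From $MC\ge e^\Phi-1\ge\Phi e^{\Phi/2}$ we get $\Phi\le2\ell$. From $M/k\ge\max\{1,z/\sqrt{L_0}\}\ge\max\{1,\sqrt z\}$ we get $L_0\le2\ell$, and hence $\Phi^2\le2\rho C\ell$. Take $m=\lceil\ell\rceil$, and let $g$ be the least odd integer that is at least $\ell/\Phi$. Then $g\asymp\ell/\Phi$.

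If $g\ge g_0$, a task consists of up to $\lfloor g/g_0\rfloor$ consecutive tests, and its holder reports one bit per test. If $g<g_0$, a task repeats one query $g$ times and its holder reports the majority. By (\ref{eq:maj}), a majority of $O(g_0/g)$ such reports is a test with error $1/10$.

In both cases a phase uses $O(1+m/(gC))=O(k)$ tasks and $O(k+m)$ bits. The number of possible tasks is $O(k2^m)=O(M)$. Lemma~\ref{lem:chain} gives rate at least $m/(4g)\gtrsim\Phi$, with
\[
O(k/g)=O\big(\Phi^2/(C\ell)\big)=O(\rho)
\]
broadcasts and $O(\rho+\Phi)$ bits per round. This proves the bound on $\lambda$. Slowing down by a further factor $\lceil(\rho+\Phi)/\rho\rceil$ proves the bound on $\lbit$.\hfill$\square$

\section{Proof of Lemma \ref{lem:life}}\label{app:life}
The function $\varphi$ is concave, vanishes at $0$ and $1$, and equals $C$ at $1/2$. Hence $\varphi(u_n)\ge2\eta C$ for active $n$. If also $\pi_n\le2\eta^2$, then $C\pi_n\le\eta\varphi(u_n)$, and Lemma~\ref{lem:cells}(a) gives $\varphi(u_n)\le\iota_n/(1-\eta)$. These indices contribute at most $(\log N)/(1-\eta)$.

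At every other active index, $q_n$ lies in a cell of posterior mass above $2\eta^2$. The mass of each cell is a nonnegative martingale. By the maximal inequality, the expected number of cells whose mass ever exceeds $2\eta^2$ is at most $1/(2\eta^2)$.

Fix a cell and condition on the history up to the first such time. Let $a$ and $a'$ be the posterior masses to its left and to its right. These are martingales in $[0,1]$, so their future squared increments have expected sum at most $1/2$ in total. At an active index with $q_n$ in this cell, we have $a+a'\ge\eta/2$, and Bayes' rule gives
\[
|\Delta a|=\frac{2a\delta(1-u_n)}{1+\delta Y_n(2u_n-1)}\ge a\delta\eta,\qquad
|\Delta a'|=\frac{2a'\delta u_n}{1+\delta Y_n(2u_n-1)}\ge a'\delta\eta.
\]
Thus $(\Delta a)^2+(\Delta a')^2\ge\delta^2\eta^4/8$, and the expected number of such indices is at most $4/(\delta^2\eta^4)$. Each contributes at most $C\le\delta^2$. Summing over the cells gives $2/\eta^6$.\hfill$\square$

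\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
Write $\Lambda$ for the right side of (\ref{eq:sharp}), and put $\lambda_*=\sqrt{\rho CL}$ and $\gamma=\sqrt{L/(\rho C)}$. If $\gamma\le1$, then $\Lambda=L$. If $\gamma\ge1$, the inequality between arithmetic and geometric means gives $\Lambda\ge(2\sqrt2/3)\lambda_*$. If $\gamma\to\infty$, the minimum is attained at $g\sim\gamma$, and $\Lambda\sim\lambda_*$.

\emph{Lower bounds.} If $g\asymp\max\{1,\gamma\}$, then
\[
L/(gC)\asymp\min\{L/C,\sqrt{\rho L/C}\}.
\]
This minimum diverges and is at most $LMe^{-L}$, so Lemma~\ref{lem:spec} applies. For $\gamma\le1$, use $g=1$.

For $\gamma>1$, put $g=\lfloor\gamma\rfloor$ and divide the time between the protocols for $g$ and $g+1$. Both work uniformly in the target, so the second can be run inside the interval found by the first, which one extra broadcast announces. The budget $\rho$ lies between $L/(C(g+1)^2)$ and $L/(Cg^2)$. Linear interpolation between the rates $L/(g+1)$ and $L/g$ gives exactly $(L+g(g+1)\rho C)/(2g+1)$. Hence $\lambda\ge(1-o(1))\Lambda$.

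For the one-bit statement, choose an odd $g\sim\gamma\sqrt{\pi/2}$. The hypotheses give $g\to\infty$ and $g\delta^2\to0$. Treat the majority of $g$ repeated answers as one answer. By (\ref{eq:maj}), the new channel has capacity $C'\sim(2/\pi)gC$. Apply Lemma~\ref{lem:spec} to this channel, with the same $L$ and phases of one new round. Per original round, the resulting one-bit protocol has budget $L/(C'g)\sim\rho$ and rate $(1-o(1))L/g\sim\sqrt{2/\pi}\,\lambda_*$. Idle rounds absorb any excess budget.

\emph{Upper bound.} If $\gamma\le1$, then (\ref{eq:cap}) gives $\lambda\le L+2$. Assume that $\gamma>1$. Fix a small $\eta>0$, put $A=\eta^{-1/4}$, and use blocks of length $\tau=\lceil A\gamma\rceil\le2A\gamma$. The hypotheses imply
\[
C\tau=o(L),\qquad MC\tau\le2A\sqrt L\,e^L,\qquad\rho C\tau\le2A\lambda_*.
\]
We divide the terms of (\ref{eq:info}) into three groups.

\emph{1) Flushes.} By (\ref{eq:flush}), each flush contributes at most $(2+o(1))L$. This is at most $(2/A+o(1))\lambda_*$ per round.

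\emph{2) Outdated or unbalanced queries.} At the start of each round $s$, form a partition $\mathcal P_s$ into $N=\lceil e^{(1+\eta)L}\rceil$ cells of equal posterior mass. For each answer, define $\pi_n$ using the partition of the round in which its query was asked. Apply Lemma~\ref{lem:cells}(b) with a constant $\alpha$ such that $(1+\eta)(1-1/\alpha)>1$. Since $CMe^{-L}\le\sqrt{\rho C}$,
\begin{equation}\label{eq:hits}
\frac CT\,\EE\sum_n\pi_n\le CMe^{\alpha C\tau}N^{-1+1/\alpha}=o(\lambda_*).
\end{equation}

Consider a broadcast, and a round $s$ of its block that has already begun. Say that $s$ is \emph{open} for this broadcast if, when the broadcast starts, every cell of $\mathcal P_s$ has posterior mass below $1-\eta$. An answer shown in the broadcast is \emph{useful} if its round is open and $\eta\le u_n\le1-\eta$.

To bound the other answers we use
\begin{equation}\label{eq:phi}
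\varphi(u)\le\delta^2h(u)\le3C\sqrt{\min\{u,1-u\}}.
\end{equation}
The first inequality holds because $\delta^2h-\varphi$ vanishes at $0$ and $1$ and is concave, as $\epsilon+\delta u$ lies between $u$ and $1/2$. The second follows from $h(u)\le u\log(e/u)\le\frac32\sqrt u$ and symmetry.

By (\ref{eq:phi}), an answer with $u_n\notin[\eta,1-\eta]$ contributes at most $3C\sqrt\eta$. Now take an answer whose round $s$ is not open. Fix the cell of $\mathcal P_s$ that had mass at least $1-\eta$ at the start of the broadcast, and let $\beta$ be the mass outside it given $\cG_{n-1}$. By the martingale property, $\beta$ has conditional mean at most $\eta$ at the start of the broadcast. If $q_n$ is outside this cell, then $\min\{u_n,1-u_n\}\le\beta$. If $q_n$ is inside, then $\pi_n=1-\beta$. In both cases
\[
\varphi(u_n)\le C\pi_n+3C\sqrt\beta.
\]
At most $\tau K$ answers are shown in broadcasts. By Jensen's inequality and (\ref{eq:hits}), those that are not useful contribute at most $(6A\sqrt\eta+o(1))\lambda_*$ per round.

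\emph{3) Useful answers.} For the $j$th broadcast, let $w_j$ be the number of open rounds and $d_j$ the sum of $\varphi(u_n)$ over its useful answers. It shows at most one answer from each round, so $d_j\le Cw_j\le C\tau$.

Fix a round $s$. The largest posterior mass of a cell of $\mathcal P_s$ is a submartingale in $[0,1]$. By Doob's inequality, its expected number of upcrossings of $[1-\eta,1-\eta/2]$ is at most $2$. If $s$ is open for a broadcast, then either the broadcast contains such an upcrossing, or all of its useful answers are active for $\mathcal P_s$ in the sense of Lemma~\ref{lem:life}. Hence
\[
\EE\sum_{j:\ s\text{ open for }j}d_j\le L':=\frac{\log N}{1-\eta}+\frac2{\eta^6}+2C\tau=\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)L.
\]
Summing over $s$ gives $\EE\sum_jw_jd_j\le TL'$.

For integers $w,g\ge0$ we have $w(2g+1-w)\le g(g+1)$. Since $0\le d_j\le Cw_j$, it follows that
\[
(2g+1)d_j\le w_jd_j+g(g+1)C.
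\]
Sum this over the broadcasts and add the other two groups. For every integer $g\ge0$,
\[
\lambda\le\frac{L'+g(g+1)\rho C}{2g+1}+\big(8\eta^{1/4}+o(1)\big)\lambda_*.
\]
Minimize over $g$, recall that $\lambda_*\lesssim\Lambda$, and let $\eta\to0$.\hfill$\square$

\section{Proof of Theorem \ref{thm:event}}\label{app:event}
Under the hypotheses, the quantity $L$ of Theorem~\ref{thm:sharp} is asymptotic to $\log M$, which proves the formula for $\lambda$. In the rest of the proof put $L=\log M$ and $\gamma=\sqrt{L/(\rho\kappa)}$, and fix $0<\eta<1/4$. Both $\gamma$ and $\rho\gamma$ diverge, and both are $o(L)$. We must show that $\lev\sim L/\gamma$.

\emph{Lower bound.} Let $g=\lceil\gamma\rceil$, $B=\lfloor e^{(1-\eta)\kappa g}\rfloor$ and $G=\lceil g(1-\epsilon)^{-g}\rceil$. For a $B$-test, assign $G$ agents to each of $a_1,\dots,a_{B-1}$, and let each agent ask its query $g$ times. Call them in increasing order of threshold. An agent broadcasts if all $g$ answers are $+1$, and passes otherwise. The test stops at the first broadcast and returns the interval ending at the speaker's threshold. If everyone passes, it returns the last interval.

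An error requires a broadcast from a threshold below the target, or silence from the entire first group at or above it. The error probability is therefore at most
\[
BG\epsilon^g+\big(1-(1-\epsilon)^g\big)^G\le2ge^{-\eta\kappa g}+e^{-g}=o(1).
\]
Run Algorithm~\ref{alg} with $m=\lfloor L/(\kappa g)\rfloor$. It needs at most $B^mG\le M^{1-\eta}e^{O(g)}\le M$ agents and $m/g\le\rho$ broadcasts per round. By Lemma~\ref{lem:chain}, it achieves rate $(1-\eta-o(1))L/\gamma$.

\emph{Upper bound.} Put $\tau=\lceil\gamma/\eta\rceil$ and $K_0=\lceil\rho\tau\rceil$. Then
\[
\tau=o(L),\qquad K_0=o(L),\qquad\kappa\tau K_0\sim L/\eta^2.
\]
The observer now sees every pass and, at each broadcast, the speaker's unseen answers. A block ends immediately after its $K_0$th broadcast, at the end of the $\tau$th round begun in it, or at the horizon, whichever comes first. All unseen answers are then flushed. There are at most $T/\tau+K/K_0+1$ blocks, so their expected number is at most $2T/\tau+1$.

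We condition on the history at the start of a block. Applying the posterior distribution function to the target and the thresholds, we may assume that $X^*$ is then uniform.

\emph{1) The effect of passes.} At any moment, the vector $y$ of unseen answers of agent $i$ has length at most $\tau$. As $y$ varies, the thresholds of these answers range over fewer than $2^\tau$ points known to the observer. We call these the agent's \emph{possible thresholds}.

Let $P_i(y|x)$ be the product of the channel probabilities of these answers when the target is $x$. Let $s_i(x)\le1$ be its sum over the vectors consistent with the agent's passes. Given the observer's history and $X^*=x$, the agents' unseen vectors are independent, and a consistent $y$ has probability $P_i(y|x)/s_i(x)$. These laws depend on $x$ only through its position among the possible thresholds. Thus a flush reveals at most
\begin{equation}\label{eq:flush2}
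\log(M2^\tau)=L+o(L)
\end{equation}
nats about the target.

At a call to agent $i$, let $\psi(x)$ be the probability of a broadcast given the history and $X^*=x$. A pass multiplies $s_i(x)$ by $1-\psi(x)$, and a broadcast resets it to one. Since $P_i(y|x)\le e^{\kappa\tau}P_i(y|x')$,
\begin{equation}\label{eq:hazard}
\psi(x)\le e^{2\kappa\tau}\psi(x')\qquad\text{for all }x,x'.
\end{equation}

\emph{2) Progress requires nearby thresholds.} Let $D_c$ be the logarithm of the observer's posterior density at $X^*$ after $c$ calls of the block. Let $D$ be its value just before the flush. The calls of the block reveal $\EE D$ nats.

Put $b=\log\lceil e^{\eta L}\rceil$. For $j\ge0$, cut $(0,1]$ into cells of length $e^{-jb}$ and let $Q_j$ be the one containing $X^*$. Let $N_j(c)$ count the answers shown in the first $c$ calls whose thresholds lie in $Q_j$. We claim that
\begin{equation}\label{eq:depth}
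D_c\le jb+\kappa N_j(c)+E_j\quad\text{for all }c,\qquad E_j\ge0,\quad\EE E_j\le2K_0.
\end{equation}

Indeed, $D_c$ is at most the log-density at $X^*$ of the posterior conditioned on $Q_j$. The latter starts at $jb$. At a call with outcome $o$, it increases by $\log\big(\PP(o|X^*)/\PP(o|Q_j)\big)$, where both probabilities are also conditioned on the history.

For a pass, this increment is at most $-\log(1-\psi_j)$, where $\psi_j$ is the probability of a broadcast given the history and $Q_j$. For a broadcast showing a vector $y$ with $n$ thresholds in $Q_j$, every $x\in Q_j$ satisfies
\[
\PP(o|x)\ge P_i(y|x)\ge e^{-\kappa n}P_i(y|X^*)=e^{-\kappa n}s_i(X^*)\,\PP(o|X^*).
\]
The increment is then at most $\kappa n-\log s_i(X^*)$. The last term is the sum of $-\log(1-\psi(X^*))$ over the agent's passes since $s_i$ was last reset. So the inequality in (\ref{eq:depth}) holds with
\[
E_j=-\sum_{\text{passes in the block}}\big(\log(1-\psi_j)+\log(1-\psi(X^*))\big).
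\]
Because $-(1-u)\log(1-u)\le u$, each of the two parts has expectation at most the expected number of broadcasts in the block. This proves (\ref{eq:depth}).

\emph{3) Nearby thresholds do not appear early.} Let $J=\lceil2/\eta^3\rceil$. With probability $1-o(1)$, uniformly over protocols and blocks, the following hold for all $0\le j\le J$:
\begin{enumerate}
\item[(i)] $E_j\le\eta b$.
\item[(ii)] No threshold asked in a round that begins with $D_c\le jb-(1+\eta)L$ lies in $Q_j$.
\item[(iii)] No call that begins with $D_c\le(j-\eta)b$ shows an answer whose threshold lies in $Q_j$.
\end{enumerate}
Statement (i) follows from Markov's inequality. For the other two, observe that within a cell of length $e^{-jb}$, the points of posterior density at most $e^{jb-a}$ have total posterior mass at most $e^{-a}$. Apply this to the cells containing possible thresholds. For each $j$, statement (ii) then fails with probability at most $\tau M2^\tau e^{-(1+\eta)L}=o(1)$.

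Likewise, a given call violates (iii) with conditional probability at most $2^\tau e^{-\eta b}\max_x\psi(x)$. By (\ref{eq:hazard}), this maximum is at most $e^{2\kappa\tau}$ times the conditional probability of a broadcast. Summing over the calls gives $K_02^\tau e^{2\kappa\tau-\eta b}=o(1)$.

\emph{4) Counting rounds and broadcasts.} Suppose that (i)--(iii) hold. Let $K'$ and $\tau'$ be the numbers of broadcasts made and rounds begun in the block. Let $m$ be the largest integer with $D>(m-\eta)b$. By (\ref{eq:depth}) with $j=0$, we have $D\le\kappa\tau K_0+\eta b$, so $m\le J$ for large $M$.

For integers $j\le m$, let $c_j$ be the first $c\ge0$ with $D_c>(j-\eta)b$. Let $t_j$ be the number of rounds of the block begun before call $c_j$, with $c_j=t_j=0$ for $j\le0$. Put $w=\lceil(1+\eta)L/b\rceil$.

For $0\le j<m$, let $K_j$ count the broadcasts among the calls $c_j<c\le c_{j+1}$. By (iii), only these broadcasts contribute to $N_j(c_{j+1})$. By (ii), the contributing answers come from rounds after $t_{j-w}$, and each broadcast shows at most one answer from each round. With (\ref{eq:depth}) and (i), this gives
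\[
(1-2\eta)b\le\kappa N_j(c_{j+1})\le\kappa K_j\,(t_{j+1}-t_{j-w}).
\]
We have $\sum_jK_j\le K'$ and $\sum_j(t_{j+1}-t_{j-w})\le(w+1)\tau'$. Take square roots, sum over $j$, and apply the Cauchy--Schwarz inequality to obtain
\[
m\sqrt{(1-2\eta)b}\le\sqrt{\kappa(w+1)K'\tau'}.
\]
This also holds trivially if $m\le0$. Since $D\le(m+1)b$ and $(w+1)b\le(1+3\eta+o(1))L$,
\[
D\le b+(1+O(\eta))\sqrt{\kappa LK'\tau'}.
\]
On the event that one of (i)--(iii) fails, we still have $D\le\kappa\tau K_0+E_0$. That event therefore contributes at most $o(L)$ to $\EE D$.

Add the flush (\ref{eq:flush2}) and sum over the blocks. By the Cauchy--Schwarz inequality, the quantities $\sqrt{K'\tau'}$ sum to at most $\sqrt{KT}$. For large $M$ we conclude that
\[
I_T\le(1+O(\eta))\sqrt{\kappa LT\,\EE K}+2L\,(2T/\tau+1).
\]
Dividing by $T$ and letting $T\to\infty$ gives $\lev\le(1+O(\eta))L/\gamma$. Since $\eta$ was arbitrary, the proof is complete.\hfill$\square$

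\end{document}
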